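# Stable Sharp Operators: Lipschitz Steepest Descent Beyond κ-Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Steepest descent in a non-Euclidean norm turns a gradient into a step through the sharp operator, which is often discontinuous. We ask how small the Lipschitz constant $\Lambda$ of an accurate substitute can be. Among substitutes that are gradient fields, the answer is the regularity constant $\kappa$ of the dual space, up to absolute factors. We show that other vector fields can do exponentially better: there are $d$-dimensional norms with $\kappa=\Omega(\sqrt d)$ and $\Lambda=O(\log d)$. Every norm satisfies $\kappa=O(\sqrt{d\Lambda})$, and this is sharp up to a factor $\sqrt{\log d}$ throughout the range $\log d\lesssim\Lambda\lesssim d$. In infinite dimensions, a Lipschitz substitute forces superreflexivity, but it does not force a uniformly smooth renorming of any prescribed power type. Rennala NSGD run with such a substitute keeps its oracle and wall-clock guarantees, with $\Lambda$ in place of $\kappa$.

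## 1 Introduction

**Sharp operators are smoothed in practice.** Sign descent and Muon (Jordan et al., 2024) take their directions from the sign of a vector and the polar factor of a matrix. Both can jump under an arbitrarily small change of the gradient. Implementations of Muon use polynomial approximations of the polar factor (Amsel et al., 2025), which trade some accuracy for a cheaper and continuous map.

**Theory gap: the cost of continuity in a general norm.** Sokolov, Tyurin and Richtárik (2026) analyze minibatch SGD and Rennala NSGD with an exact sharp operator in an arbitrary norm. Their bounds depend on the constant $\kappa$ of Juditsky and Nemirovski (2008), which measures how well the dual norm is approximated by a smooth auxiliary norm. They use that norm only in proofs. Its gradient, however, is also an approximate sharp operator, with Lipschitz constant $O(\kappa)$. This suggests that $\kappa$ might be the condition number of steepest descent.

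**Our lens: update rules without a potential.** The descent argument needs a bounded step that correlates with the gradient. It never needs the update rule to be the derivative of a function. We therefore optimize over all vector fields.

**Problem setup.** Let $(E,\|\cdot\|)$ be a $d$-dimensional normed space with dual $(E^*,\|\cdot\|_*)$.

**Definition 1.** Let $\theta\in(0,1]$. A map $U:E^*\to E$ is a *$(\theta,\Lambda)$-rule* if, for all $s,s'\in E^*$,
$$\|U(s)\|\le\|s\|_*,\qquad \langle s,U(s)\rangle\ge\theta\|s\|_*^2,\qquad \|U(s)-U(s')\|\le\Lambda\|s-s'\|_*.$$
The rule is *conservative* if it is the gradient of a function, convex or not.

For $\theta=1$, the first two conditions say that $U$ is a sharp selection. We study the following question.

> *Is $\kappa$ the smallest Lipschitz constant of an accurate update rule? Or can a rule that is not a gradient be much more stable than every smoothing of the norm?*

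**Notation.** We write $|\cdot|$ for a Euclidean norm, $\kappa$ for the smallest regularity constant of $E^*$, and $c,C$ for positive absolute constants.

**Our contributions.**

**(i) An exponential separation with the optimal dimension exponent.** We construct norms with a $(1/2,O(\log d))$-rule in which every conservative rule of that accuracy has Lipschitz constant $\Omega(\sqrt d)$. We also determine the largest $\kappa$ compatible with given $d$ and $\Lambda\gtrsim\log d$, up to a factor $\sqrt{\log d}$ (Theorem 5).

**(ii) Dimension-free consequences.** A Banach space with a Lipschitz rule is superreflexive. Yet for every $p\in(1,2]$, some such space has no equivalent $p$-uniformly smooth norm (Theorem 6). Having a Lipschitz rule therefore lies strictly between $\kappa$-regularity and Rademacher type 2.

**(iii) Stable updates for Rennala NSGD.** Every rule yields oracle and wall-clock bounds governed by $\Lambda$. It also bounds the influence of each accepted gradient on the next iterate (Corollary 7).

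## 2 Related Work

**Smooth renormings and mirror maps.** Pisier (1975) proved that a second-moment inequality for martingales is equivalent to a 2-uniformly smooth renorming. A bump function with Lipschitz derivative also gives such a renorming (Fabian et al., 1983; Deville et al., 1993, Chapter V). Srebro et al. (2011) used Pisier's method to construct nearly optimal mirror maps. These are the closest earlier results, and they settle the conservative case. Proposition 2 only records them with constants.

**Descent fields that are not gradients.** Pseudo-gradient fields (Palais, 1966) exist in every Banach space, but are only locally Lipschitz. Lauga and Vaiter (2026) study the regularity of inexact proximal operators. We know of no earlier work on the optimal global Lipschitz constant of an approximate duality map.

**Tree norms and type.** Norms built from paths in a tree go back to James (1974). James (1978) and Pisier and Xu (1987) constructed nonreflexive spaces of type 2. By Theorem 6, those spaces have no Lipschitz rule, so they do not give our separation. Our finite-dimensional example places a tree in low dimension by a random map, in the manner of Johnson and Lindenstrauss (1984).

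**Stable selection.** Lemma 4 uses the principle that selection is cheap when few candidates have a positive score. This principle underlies the choosing mechanism of Beimel et al. (2013). See also Epasto et al. (2020) on Lipschitz soft maxima. Our superreflexivity proof uses Ramsey homogenization, as do Brunel and Sucheston (1975) and Alon et al. (2019), together with the triangular matrices of Kwapień and Pełczyński (1970).

## 3 Lipschitz Sharp Operators Under Non-Euclidean Norms

### 3.1 κ-Regularity and Conservative Rules

A norm $\|\cdot\|_+$ is *$\kappa_+$-smooth* if $\phi=\frac12\|\cdot\|_+^2$ is continuously differentiable and
$$\phi(s+h)\le\phi(s)+\langle h,\nabla\phi(s)\rangle+\tfrac{\kappa_+}{2}\|h\|_+^2 .$$
The space $E^*$ is *$\kappa$-regular* if some such norm satisfies $\|s\|_*^2\le\|s\|_+^2\le(\kappa/\kappa_+)\|s\|_*^2$. We use two facts from Juditsky and Nemirovski (2008), both restated by Sokolov et al. (2026).

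- **(F1)** There is a $\kappa$-smooth norm with $\|s\|_*^2\le\|s\|_+^2\le2\|s\|_*^2$. Its map $\nabla\phi$ is $\kappa$-Lipschitz from $\|\cdot\|_+$ to the corresponding dual norm.
- **(F2)** Square-integrable martingale differences satisfy $\mathbb E\|\sum_i\xi_i\|_*^2\le\kappa\sum_i\mathbb E\|\xi_i\|_*^2$.

**Proposition 2 (Conservative rules).** *There is a conservative $(1/2,\kappa)$-rule. Every conservative $(\theta,\Lambda)$-rule has $\Lambda\ge\theta\kappa/4$.*

The proof is in Appendix B.

### 3.2 A Lower Bound for Every Rule

Without a potential, (F2) survives for independent summands. The proof is the leave-one-out argument of algorithmic stability (Bousquet and Elisseeff, 2002).

**Proposition 3 (Independent sums).** *If a $(\theta,\Lambda)$-rule exists, then independent, centered, square-integrable $\xi_i$ satisfy*
$$\mathbb E\Big\|\sum_i\xi_i\Big\|_*^2\le\frac\Lambda\theta\sum_i\mathbb E\|\xi_i\|_*^2 .$$

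*Proof.* Let $Z=\sum_i\xi_i$. Since $\xi_i$ is centered and independent of $Z-\xi_i$,
$$\theta\,\mathbb E\|Z\|_*^2\le\mathbb E\langle Z,U(Z)\rangle=\sum_i\mathbb E\langle\xi_i,U(Z)-U(Z-\xi_i)\rangle\le\Lambda\sum_i\mathbb E\|\xi_i\|_*^2.\qquad\square$$

Sokolov et al. prove their lower bounds for $\ell_p$ and Schatten-$p$ spaces by applying (F2) to independent Rademacher sums. The same bounds therefore hold for $\Lambda/\theta$. In particular, every rule for spectral-norm updates of $m\times n$ matrices has $\Lambda\ge\theta\min\{m,n\}$. Table 1 shows that these familiar families give no sign of a gap.

**Table 1.** Smallest Lipschitz constants at accuracy $\theta=1/2$. Here $D=d$ for vectors and $D=\min\{m,n\}$ for matrices.

| Space $E^*$ | Conservative rules | All rules |
|---|---|---|
| $\ell_p$ or Schatten-$p$, $1\le p<2$ | $\Theta(D^{2/p-1})$ | $\Theta(D^{2/p-1})$ |
| $\ell_p$ or Schatten-$p$, $2\le p\le\infty$ | $\Theta(\min\{p,\ln(eD)\})$ | $\Theta(\min\{p,\ln(eD)\})$ |
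| Norm (1) below, with $\rho=1/2$ | $\Omega(\sqrt d)$ | $O(\log d)$ |

### 3.3 Key Lemma: Selection Among Few Active Candidates

**Lemma 4.** *Let $\mathcal A$ be finite, $\eta>0$ and $M\ge3$. For each $a\in\mathcal A$, let $q_a:E^*\to\mathbb R$ be a 3-Lipschitz score, and let $\varphi_a:E^*\setminus\{0\}\to E$ be locally Lipschitz with $\|\varphi_a\|\le1$. Suppose that, for every $s\ne0$:*

1. *$\max_aq_a(s)\ge\eta\|s\|_*$;*
2. *at most $M$ of the scores $q_a(s)$ are positive;*
3. *if $q_a(s)>0$, then $\langle s,\varphi_a(s)\rangle\ge\theta\|s\|_*$, and the local Lipschitz constant of $\varphi_a$ at $s$ is at most $2/\|s\|_*$.*

*Put $w_a=(q_a)_+^{\ln M}$. Then*
$$U(s)=\|s\|_*\frac{\sum_aw_a(s)\varphi_a(s)}{\sum_aw_a(s)},\qquad U(0)=0,$$
*is a $(\theta,\,3+6e\eta^{-1}\ln M)$-rule.*

**Proof idea.** Inactive candidates contribute nothing to the derivative, so the size of $\mathcal A$ does not matter. The score $q_a$ need not be the correlation $\langle s,\varphi_a\rangle$. It may use other information about $s$ to disqualify good directions. The proof is in Appendix C.

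### 3.4 Main Theorem: The Largest Gap Between κ and Λ

**Theorem 5.**

*(a) If a $d$-dimensional space has a $(\theta,\Lambda)$-rule, then $\kappa\le C\sqrt{d\Lambda/\theta}$.*

*(b) For every $d\ge100$ and $\rho\in(0,1/2]$, some $d$-dimensional space has $\kappa\ge c\rho^2\sqrt d$ and a $(1-\rho,\,C\rho^{-1}\log d)$-rule.*

*(c) For every integer $1\le k\le d/100$, some $d$-dimensional space has $\kappa\ge c\sqrt{kd}$ and a $(1/2,\,Ck\log d)$-rule.*

At accuracy $1/2$, the largest ratio $\kappa/\Lambda$ in dimension $d$ thus lies between $c\sqrt d/\log d$ and $C\sqrt d$.

**The norm.** Take a binary tree of depth $n\approx\sqrt d/10$. Attach an independent vector $g_t\sim\mathcal N(0,I_d/d)$ to each internal node $t$. Set $V_{\rm root}=0$, and give the two children of $t$ the positions $V_t+g_t$ and $V_t-g_t$. With $\eta=\rho/4$, define
$$\|s\|_*=\max\Big\{\frac{2|s|}{\eta},\ \max_t|\langle s,V_t\rangle|\Big\}.\tag{1}$$
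A random path from the root is a martingale with bounded steps and linearly growing norm. This makes $\kappa$ large.

**The rule.** Exponentially many positions $V_t$ can be nearly optimal for a given $s$, because descendants of a good node tend to remain good. We disqualify a node unless its *remaining gain*
$$G_t(s)=\max_{u\text{ below or equal to }t}|\langle s,V_u-V_t\rangle|$$
exceeds $\eta\|s\|_*$. Only $O(n^2)$ nodes pass this test. Stopping slightly early along an optimal path gives one that is still nearly optimal. The gain affects the weight of a node but not its direction, which is where the rule departs from a gradient field.

Part (a) is proved in Appendix B, and parts (b) and (c) in Appendix D.

### 3.5 Dimension-Free Behavior

Definition 1 extends to any Banach space $(X,\|\cdot\|_*)$, with $U$ taking values in the dual of $X$.

**Theorem 6.**

*(a) A Banach space with a $(\theta,\Lambda)$-rule, for some $\theta>0$ and $\Lambda<\infty$, is superreflexive.*

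*(b) For every $p\in(1,2]$, there is a Banach space with such a rule and no equivalent norm whose modulus of smoothness has power type $p$.*

Propositions 2 and 3, whose proofs do not depend on the dimension, give
$$\text{2-uniformly smooth renorming}\ \Longrightarrow\ \text{Lipschitz rule}\ \Longrightarrow\ \text{type 2}.$$
Part (b) shows that the first implication cannot be reversed. Part (a), applied to the space of James (1978), shows the same for the second. The proofs are in Appendix E.

## 4 Rennala NSGD with a Lipschitz Rule

**Computation model.** We keep the setting of Sokolov et al. (2026). The function $f$ is $L$-smooth in $\|\cdot\|$, and $0<\Delta=f(x^0)-\inf f<\infty$. Oracle errors $\xi$ are centered and satisfy $\mathbb E\exp(\|\xi\|_*^2/\sigma^2)\le e$. The $N$ workers need times $\tau_1\le\dots\le\tau_N$ per gradient, and communication and server work are instantaneous.

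The server averages the first $B$ fresh gradients into $g^k$. We change only the update, to $x^{k+1}=x^k-\gamma U(g^k)$.

**Corollary 7.** *Let $U$ be a $(\theta,\Lambda)$-rule, $0<\varepsilon\le L\Delta$ and $\delta\in(0,1)$. Set*
$$\gamma=\frac{2\theta}{3L},\qquad T=\Big\lceil\frac{8L\Delta}{\theta^2\varepsilon}\Big\rceil,\qquad B=\Big\lceil\frac{16\sigma^2}{\theta^2\varepsilon}\Big(\sqrt{\Lambda/\theta}+2\sqrt{3\ln(T/\delta)}\Big)^2\Big\rceil .$$
*Then $\min_{k<T}\|\nabla f(x^k)\|_*^2\le\varepsilon$ with probability at least $1-\delta$. For $\theta\ge1/2$, the wall-clock time is*
$$\widetilde O\left(\min_{S\in[N]}\Big(\frac1S\sum_{i=1}^S\frac1{\tau_i}\Big)^{-1}\Big(\frac{L\Delta}{\varepsilon}+\frac{\Lambda L\Delta\sigma^2}{S\varepsilon^2}\Big)\right).$$
*Changing one accepted gradient by $h$ moves the next iterate by at most $\gamma\Lambda\|h\|_*/B$.*

The batch size comes from Proposition 3 and would also suffice for the exact sharp operator. Using $U$ adds the sensitivity bound. For the norm (1), its coefficient $\Lambda$ is logarithmic in $d$, whereas every equally accurate conservative rule needs $\Omega(\sqrt d)$. The proof is in Appendix F.

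## 5 Conclusion

The regularity constant measures the stability of steepest descent when the update rule is a gradient field. Without that requirement, the best Lipschitz constant can be smaller by a factor $\widetilde\Theta(\sqrt d)$, and by no more. A dimension-free rule still implies superreflexivity, though no fixed power type of smoothness.

## A Limitations

**Computational cost.** The norm (1) is random and has exponentially many facets. We make no claim that it or its rule can be evaluated efficiently.

**Remaining gaps.** Parts (a) and (c) of Theorem 5 differ by $\sqrt{\log d}$. We also do not know whether every $d$-dimensional space has a rule within a polylogarithmic factor of the lower bound given by Proposition 3.

## B From Smooth Potentials to Regularity

The next lemma is Pisier's renorming argument with explicit constants.

**Lemma 8.** *Let $\Phi:E^*\to\mathbb R$ be differentiable with $\Phi(0)=0$, and let $\alpha>0$. Suppose that*
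$$\Phi(s)\ge\alpha\|s\|_*^2,\qquad\Phi(s+h)\le\Phi(s)+\langle h,\nabla\Phi(s)\rangle+\beta\|h\|_*^2 .$$
*Then $\kappa\le4\beta/\alpha$.*

*Proof.* Put $M=\beta/\alpha$. Summing the second inequality along a finitely valued martingale shows that (F2) holds for it with constant $M$. In particular, $M\ge1$. Define
$$\|s\|_+^2=\sup\Big\{\mathbb E\Big\|s+\sum_i\xi_i\Big\|_*^2-2M\sum_i\mathbb E\|\xi_i\|_*^2\Big\},$$
with the supremum over finite sequences of finitely valued martingale differences. This function is convex, even and 2-homogeneous, and it lies between $\|s\|_*^2$ and $2\|s\|_*^2$. It is therefore the square of a norm.

Starting with a random step $\pm h$ and continuing with nearly optimal martingales gives
$$\tfrac12\big(\|s+h\|_+^2+\|s-h\|_+^2\big)\le\|s\|_+^2+2M\|h\|_+^2 .$$
Hence the convex function $\lambda\mapsto\frac12\|s+\lambda h\|_+^2$ becomes concave after subtracting $M\lambda^2\|h\|_+^2$. It follows that $\|\cdot\|_+$ is $2M$-smooth, so $\kappa\le4M$. $\square$

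### B.1 Proof of Proposition 2

Take $\phi$ from (F1) and set $U=\frac12\nabla\phi$. The norm $\|\cdot\|$ is at most $\sqrt2$ times the norm dual to $\|\cdot\|_+$. Therefore
$$\|U(s)\|\le\frac{\|s\|_+}{\sqrt2}\le\|s\|_*,\qquad\|U(s)-U(s')\|\le\frac{\kappa\|s-s'\|_+}{\sqrt2}\le\kappa\|s-s'\|_* .$$
Also $\langle s,U(s)\rangle=\frac12\|s\|_+^2\ge\frac12\|s\|_*^2$.

Conversely, let $U=\nabla\Phi$ be a $(\theta,\Lambda)$-rule with $\Phi(0)=0$. Then $\Phi(s)=\int_0^1\langle s,U(\lambda s)\rangle\,d\lambda\ge\theta\|s\|_*^2/2$. Apply Lemma 8 with $\alpha=\theta/2$ and $\beta=\Lambda/2$. $\square$

### B.2 Proof of Theorem 5(a)

**Step 1: Gaussian smoothing.** We smooth the norm as in Duchi et al. (2012), after choosing a suitable Euclidean structure. Let the unit ball of $|\cdot|$ be the minimal-volume ellipsoid containing that of $\|\cdot\|_*$. Then $|h|\le\|h\|_*$. John's theorem gives
$$I=\sum_jc_ju_ju_j^\top,\qquad\|u_j\|_*=1,\qquad c_j>0,\qquad\sum_jc_j=d .$$
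With independent standard normal $\gamma_j$, the vector $\Gamma=\sum_j\sqrt{c_j}\gamma_ju_j$ is standard Gaussian. Put $K=\Lambda/\theta\ge1$. Proposition 3 gives $\mathbb E\|\Gamma\|_*\le\sqrt{Kd}$.

Let $a=1/(2\sqrt{Kd})$ and $\Psi(s)=\mathbb E\|s+a\Gamma\|_*$. This function is smooth and 1-Lipschitz, and $\|s\|_*\le\Psi(s)\le\|s\|_*+\frac12$. Gaussian integration by parts gives
$$|D^2\Psi(s)[h,h]|\le a^{-1}\|h\|_*\,\mathbb E|\langle\Gamma,h\rangle|\le a^{-1}\|h\|_*^2 .$$

**Step 2: Homogenization.** Fix a $C^2$ function $F:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Set
$$\Phi(s)=\int_0^\infty F(\Psi(s/r))\,r\,dr .$$
The factor $F(\Psi(s/r))$ is one for $r\le\|s\|_*/2$ and zero for $r\ge2\|s\|_*$. Hence $\|s\|_*^2/8\le\Phi(s)\le2\|s\|_*^2$. For $s\ne0$, differentiating under the integral gives $\|\nabla\Phi(s)\|\le C\|s\|_*$ and
$$|D^2\Phi(s)[h,h]|\le\frac Ca\|h\|_*^2\int_{\|s\|_*/2}^{2\|s\|_*}\frac{dr}r .$$
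Thus $\Phi$ is $C^1$, and Lemma 8 applies with $\alpha=1/8$ and $\beta=C/a$. $\square$

## C Proof of the Key Lemma

From here on, a dot denotes differentiation along a line in direction $h$. The maps involved are continuous, and locally Lipschitz off a finite subset of each line. An almost-everywhere bound on this derivative therefore gives a Lipschitz bound.

The first two conditions of Definition 1 hold because $U(s)/\|s\|_*$ is a convex combination of active directions.

Let $p=\ln M>1$ and $\pi_a=w_a/\sum_{a'}w_{a'}$. Hölder's inequality over the at most $M$ active candidates gives
$$\sum_a|\dot\pi_a|\le\frac{2\sum_a|\dot w_a|}{\sum_aw_a}\le6p\|h\|_*\frac{\sum_a(q_a)_+^{p-1}}{\sum_a(q_a)_+^p}\le\frac{6pM^{1/p}\|h\|_*}{\max_aq_a}\le\frac{6ep\|h\|_*}{\eta\|s\|_*}.$$
Differentiating the three factors in $U=\|s\|_*\sum_a\pi_a\varphi_a$ yields $\|\dot U\|\le(1+6ep/\eta+2)\|h\|_*$. $\square$

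## D The Finite-Dimensional Construction

### D.1 Proof of Theorem 5(b)

Let $n=\lfloor\sqrt d/10\rfloor$, so that $d\ge100n^2$, and let $\eta=\rho/4\le1/8$.

**Step 1: Choosing the vectors.** With positive probability, all of the following hold.

- **(G1)** $|g_t|\le2$ for every internal node $t$.
- **(G2)** $|V_u|^2\ge n/4$ for every leaf $u$.
- **(G3)** $|\langle g_t,V_u\rangle|\le5$ for every internal node $t$ and every node $u$.
- **(G4)** $|\sum_{j=1}^n\pm(V_{u_j}-V_{t_j})|\le2n$ for all signs, all distinct nodes $t_1,\dots,t_n$ of equal depth, and all descendants $u_j$ of $t_j$.

To see this, recall that a standard Gaussian $\Gamma$ in dimension $d\ge100$ satisfies
$$\mathbb P(|\Gamma|>2\sqrt d)\le e^{-d/2},\qquad\mathbb P(|\Gamma|<\sqrt d/2)\le e^{-d/10}.$$
So (G1) and (G2) each fail with probability at most $2^ne^{-10n^2}$.

For (G3), write $V_u=\zeta g_t+V'$, where $\zeta\in\{0,\pm1\}$ and $V'$ is independent of $g_t$. Given $g_t$ with $|g_t|\le2$, the variable $\langle g_t,V'\rangle$ is centered Gaussian with variance at most $4n/d\le1/(25n)$. Hence (G1) holds and (G3) fails with probability at most $2^{2n+1}\cdot2e^{-12n}$.

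Each sum in (G4) is a signed sum of at most $n^2$ distinct vectors $g_t$, because the subtrees are disjoint. There are at most $n2^{(n+2)n}\le e^{3n^2}$ such sums. So (G4) fails with probability at most $e^{3n^2-d/2}\le e^{-47n^2}$.

These probabilities add to less than one. Fix a realization satisfying (G1)–(G4), and define the norm by (1).

**Step 2: The regularity constant is large.** By (G1) and (G3), $\|g_t\|_*\le4/\eta$. By (G2), $\|V_u\|_*\ge|V_u|^2\ge n/4$ at every leaf. Applying (F2) to a uniformly random path gives $n^2/16\le16\kappa n/\eta^2$. Hence
$$\kappa\ge\eta^2n/256\ge c\rho^2\sqrt d .$$

**Step 3: Candidates and scores.** Use one Euclidean candidate and two candidates for each node:
$$\varphi_0(s)=\frac{2s}{\eta|s|},\qquad q_0(s)=\frac{2|s|}\eta-(1-4\eta)\|s\|_*,$$
$$\varphi_{t,\pm}=\pm V_t,\qquad q_{t,\pm}(s)=\min\big\{\pm\langle s,V_t\rangle-(1-4\eta)\|s\|_*,\ \ G_t(s)-\eta\|s\|_*\big\}.$$
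By (1), every direction has norm at most one, and $G_t$ is 2-Lipschitz. Every score is therefore 3-Lipschitz. A positive score implies correlation at least $(1-\rho)\|s\|_*$.

Only $\varphi_0$ depends on $s$. If $q_0(s)>0$, then $|s|\ge\eta\|s\|_*/4$. Since $\|y\|\le\eta|y|/2$ for all $y\in E$,
$$\|\dot\varphi_0\|\le|h|/|s|\le2\|h\|_*/\|s\|_* .$$
This verifies condition 3 of Lemma 4. For the other two conditions, normalize $\|s\|_*=1$, so that $|s|\le\eta/2$.

**Step 4: Some score is large.** If the Euclidean term attains the maximum in (1), then $q_0(s)=4\eta$. Otherwise $\pm\langle s,V_u\rangle=1$ for some node $u$ and some sign.

Along the path from the root to $u$, the value $\pm\langle s,V_t\rangle$ starts at zero. By (G1), it changes by at most $\eta$ per step. At the first node $t$ where it reaches $1-3\eta$, it is thus at most $1-2\eta$. Hence $G_t(s)\ge2\eta$ and $q_{t,\pm}(s)\ge\eta$.

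**Step 5: Few scores are positive.** Suppose that $n$ distinct nodes $t_j$ of equal depth satisfy $G_{t_j}(s)>\eta$. Choose descendants and signs attaining these gains. Then (G4) gives
$$n\eta<\Big\langle s,\sum_j\pm(V_{u_j}-V_{t_j})\Big\rangle\le\frac\eta2\cdot2n,$$
which is impossible. Leaves have zero gain, so at most $M=2n^2+1$ scores are positive. Lemma 4 now gives the required rule. $\square$

### D.2 Proof of Theorem 5(c)

Split $d$ into $k$ parts that differ by at most one. On each part take the space from D.1 with $\rho=1/4$, and call its rule $U_j$. These are $(3/4,\Lambda_0)$-rules with $\Lambda_0=C\log d$.

Form the $\ell_1$-sum, with norm $R=\sum_j\|s_j\|_*$. Run the $k$ random paths one after another. The resulting martingale has $\Theta(\sqrt{kd})$ steps of bounded norm, and its endpoint has norm $\Omega(\sqrt{kd})$. By (F2), $\kappa\ge c\sqrt{kd}$.

For $s\ne0$, define
$$m_j=\max\Big\{\|s_j\|_*,\frac R{3k}\Big\},\qquad U(s)_j=\frac R{m_j}U_j(s_j).$$
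Directions carry the maximum of the block norms, so $\|U(s)\|\le R$. The blocks with $\|s_j\|_*\ge R/(3k)$ have total norm at least $2R/3$, and the other blocks contribute nonnegatively. Hence $\langle s,U(s)\rangle\ge\frac34\cdot\frac23R^2=R^2/2$.

Finally, $|\dot R|,|\dot m_j|\le\|h\|_*$, while $R/m_j\le3k$ and $\|U_j(s_j)\|\le m_j$. Therefore $\|\dot U\|\le(1+3k\Lambda_0+3k)\|h\|_*$. $\square$

## E Dimension-Free Results

### E.1 Proof of Theorem 6(a)

Let $U$ be a $(\theta,\Lambda)$-rule on $X$. Put $K=\Lambda/\theta$ and $K_0=2\Lambda+2$.

Suppose that $X$ is not superreflexive. By James (1972), its unit ball contains arbitrarily long sequences $(x_i)$ such that
$$\operatorname{dist}\big(\operatorname{conv}\{x_i:i\le k\},\ \operatorname{conv}\{x_i:i>k\}\big)\ge\tfrac12\quad\text{for every }k .$$
Fix $n$ with $\ln n>30\pi K^2$, and let $m\ge n$ be large.

**Step 1: Ramsey homogenization.** For $I=\{i_1<\dots<i_{2m}\}$, put
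$$y_I=\frac1m\sum_{r>m}x_{i_r}-\frac1m\sum_{r\le m}x_{i_r}.$$
Then $\frac12\le\|y_I\|_*\le2$. Color each set $J$ of $2m+1$ indices by the ordered list of the numbers $\langle x_j,U(y_{J\setminus\{j\}})\rangle\in[-2,2]$, $j\in J$, rounded to precision $m^{-2}$.

By Ramsey's theorem, a long enough sequence has a monochromatic subsequence of length $8m$. After relabeling, there are numbers $\psi(0),\dots,\psi(2m)$ with
$$\big|\langle x_j,U(y_I)\rangle-\psi(\#\{i\in I:i<j\})\big|\le m^{-2}\qquad(j\notin I).\tag{2}$$

**Step 2: The function $\psi$ has small steps and a definite increase.** Take $I=\{3,6,\dots,6m\}$, and obtain $I'$ by replacing $3r$ with $3r+2$. Then $\|U(y_I)-U(y_{I'})\|\le2\Lambda/m$. Applying (2) with $j=3r+1$, and then with $j=3r$ and the set $I'$, gives
$$|\psi(r)-\psi(r-1)|\le\frac{K_0}m,\qquad|\langle x_{3r},U(y_I)\rangle-\psi(r-1)|\le\frac{K_0}m.\tag{3}$$
Consequently,
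$$\frac\theta4\le\langle y_I,U(y_I)\rangle\le\frac1m\sum_{r=0}^{m-1}\big(\psi(r+m)-\psi(r)\big)+\frac{2K_0}m .$$
For large $m$, some $r<m$ has $\psi(r+m)-\psi(r)\ge\theta/5$. One of the intervals $[r,m]$ and $[m,r+m]$, which we call $[a,b]$, then has $\psi(b)-\psi(a)\ge\theta/10$.

By (3), $b-a\ge n$ once $m$ is large. In every vector $y_I$, the indices of ranks $a+1,\dots,b$ carry the same sign.

**Step 3: Moving $n$ indices at random.** Let $Q=b-a-n+1\le m$, and draw $r$ uniformly from $\{a,\dots,b-n\}$. Given $r$, lay out in increasing order $r$ fixed indices, then indices
$$\alpha_1<p_1<\alpha_2<p_2<\dots<\alpha_n<p_n<\beta_1<\dots<\beta_n,$$
and then $2m-r-n$ further fixed indices.

Draw independent signs $\epsilon_1,\dots,\epsilon_n$. Let $I$ consist of the fixed indices, the $\alpha_i$ with $\epsilon_i=1$, and the $\beta_i$ with $\epsilon_i=-1$. The moving indices have ranks $r+1,\dots,r+n$, so
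$$y_I=\bar y\pm\frac1{2m}\sum_i\epsilon_i(x_{\alpha_i}-x_{\beta_i}),$$
where $\bar y$ depends only on $r$. Define the $n\times n$ matrix
$$A_{ij}=\mathbb E\big[\epsilon_i\langle x_{p_j},U(y_I)\rangle\big].$$

**Step 4: The matrix is nearly triangular.** The number of elements of $I$ below $p_j$ is $r+\#\{i\le j:\epsilon_i=1\}$. For $i>j$, (2) therefore gives $|A_{ij}|\le m^{-2}$.

For $i\le j$, let $k\le n-1$ count the indices $i'\le j$ other than $i$ with $\epsilon_{i'}=1$. Up to an error $m^{-2}$,
$$A_{ij}=\tfrac12\,\mathbb E\big[\psi(r+k+1)-\psi(r+k)\big]=\frac1{2Q}\,\mathbb E\big[\psi(b-n+k+1)-\psi(a+k)\big],$$
because the sum over $r$ telescopes. Let $\Omega_{ij}=\mathbf 1[i\le j]$. By (3), every entry of
$$2QA-\big(\psi(b)-\psi(a)\big)\Omega$$
has absolute value at most $2K_0n/m$.

**Step 5: The matrix has small nuclear norm.** For an orthogonal matrix $O$, put $z=\sum_{i,j}\epsilon_iO_{ij}x_{p_j}$. Given $r$, the vector $z$ is centered, so
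$$\sum_{i,j}O_{ij}A_{ij}=\mathbb E\langle z,U(y_I)-U(\bar y)\rangle\le\Lambda\big(\mathbb E\|z\|_*^2\big)^{1/2}\big(\mathbb E\|y_I-\bar y\|_*^2\big)^{1/2}.$$
Proposition 3 gives $\mathbb E\|y_I-\bar y\|_*^2\le Kn/m^2$. To bound $z$, compare the signs with standard Gaussians by Jensen's inequality, and use rotation invariance:
$$\mathbb E\|z\|_*^2\le\frac\pi2\,\mathbb E\Big\|\sum_j\gamma_jx_{p_j}\Big\|_*^2\le\frac\pi2Kn .$$
Maximizing over $O$ and using $Q\le m$ gives $\|2QA\|_{\rm nuc}\le3\Lambda Kn$.

**Step 6: Contradiction.** The singular values of $\Omega$ are $\big(2\sin\frac{(2k-1)\pi}{4n+2}\big)^{-1}\ge\frac n{\pi k}$ for $k=1,\dots,n$. So $\|\Omega\|_{\rm nuc}\ge(n/\pi)\ln n$. Letting $m\to\infty$ in Steps 4 and 5 yields
$$\frac\theta{10}\cdot\frac n\pi\ln n\le3\Lambda Kn .$$
This says $\ln n\le30\pi K^2$, contrary to the choice of $n$. $\square$

### E.2 Proof of Theorem 6(b)

Fix $q>2p/(p-1)\ge4$.

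**Step 1: The space.** Take disjoint binary trees of depths $2,4,8,\dots$, with one coordinate vector $e_t$ for each internal node. Define the positions $V_t$ as in Section 3.4, with $e_t$ in place of $g_t$. For finitely supported $s$, write $s(t,u)=\langle s,V_u-V_t\rangle$.

A *block* is a pair $b=(t,\ell)$, where $t$ is an internal node and the length $\ell=\ell_b$ is a power of two. We require that $\ell$ divide the depth of $t$ and not exceed the depth of its tree. Set
$$H_b(s)=\max\{|s(t,u)|:u\text{ lies exactly }\ell\text{ levels below }t\},\qquad\|s\|_*^q=\sum_b\ell_b^{-2}H_b(s)^q .$$
Let $X$ be the completion.

**Step 2: No renorming of power type $p$.** A coordinate $e_t$ affects one block of each length, so $\|e_t\|_*^q\le4/3$. At a leaf $u$ of the tree of depth $n$, the longest block gives $\|V_u\|_*\ge n^{1-2/q}$.

An equivalent $p$-uniformly smooth norm would imply $\mathbb E\|\sum_i\xi_i\|_*^p\le C_X\sum_i\mathbb E\|\xi_i\|_*^p$ for all martingale differences (Pisier, 1975). Random paths violate this for large $n$, since $1-2/q>1/p$.

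**Step 3: The rule.** The *children* of a block $b=(t,2\ell)$ are $(t,\ell)$ and the blocks $(v,\ell)$ with $v$ exactly $\ell$ levels below $t$. Each block is a child of at most one other. Define seminorms by
$$R_b^q=\sum_{b'\text{ child of }b}H_{b'}^q\quad(\ell_b>1),\qquad R_b=H_b\quad(\ell_b=1).$$
Then
$$\sum_{\ell_b>1}\ell_b^{-2}R_b(s)^q\le\tfrac14\|s\|_*^q,\qquad\sum_b\ell_b^{-2}R_b(s)^q\le\tfrac54\|s\|_*^q.\tag{4}$$
For $b=(t,2\ell)$ and $v$ as above, set
$$c_{b,v}(s)=\frac{s(t,v)\,H_{(v,\ell)}(s)^q}{R_b(s)^2},$$
with value zero when $R_b(s)=0$. Define
$$W(s)=\sum_t|s_t|^{q-2}s_te_t+\sum_{b=(t,2\ell)}\ell_b^{-2}\sum_vc_{b,v}(s)(V_v-V_t),\qquad U(s)=\frac{4\,W(s)}{5\,\|s\|_*^{q-2}},$$
and $U(0)=0$. As in Section 3.4, the later part of a path determines the weight given to its earlier part.

**Step 4: Boundedness and Lipschitz continuity.** We have $|s(t,v)|\le R_b(s)$ and $\sum_vH_{(v,\ell)}(s)^q\le R_b(s)^q$. With Hölder's inequality, these give
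$$\sum_v|c_{b,v}|\le R_b(s)^{q-1},\qquad\sum_v|\dot c_{b,v}|\le(1+q+2)\,R_b(h)R_b(s)^{q-2}.$$
The three constants come from differentiating the three factors of $c_{b,v}$. The coefficients of the blocks of length one obey the same bounds.

Now pair $W$ and $\dot W$ with a test vector $z$, and use $|z(t,v)|\le R_b(z)$. Hölder's inequality and (4) yield
$$\|W(s)\|\le\tfrac54\|s\|_*^{q-1},\qquad\|\dot W\|\le\tfrac54(q+3)\|h\|_*\|s\|_*^{q-2}.$$
Hence $\|U(s)\|\le\|s\|_*$, and $U$ is $(2q+1)$-Lipschitz.

**Step 5: Accuracy.** Every term of $\langle s,W(s)\rangle$ is nonnegative. Call a block with $\ell_b>1$ *dominant* if $H_b(s)^q>2R_b(s)^q$. By (4), the other blocks with $\ell_b>1$ contribute at most half of $\|s\|_*^q$. So dominant blocks and blocks of length one contribute at least half.

In a dominant block $b=(t,2\ell)$, let $v$ be the midpoint of a path attaining $H_b$. Then
$$H_b\le|s(t,v)|+H_{(v,\ell)},$$
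and each summand is at most $R_b<2^{-1/q}H_b$. Each summand is therefore at least $\beta H_b$, where $\beta=1-2^{-1/q}$. It follows that
$$c_{b,v}(s)\,s(t,v)=\frac{s(t,v)^2H_{(v,\ell)}^q}{R_b^2}\ge\beta^{q+2}H_b^q .$$
Summing over blocks gives $\langle s,U(s)\rangle\ge\frac25\beta^{q+2}\|s\|_*^2$. By continuity, $U$ extends to a $(\frac25\beta^{q+2},\,2q+1)$-rule on $X$. $\square$

## F Proof of Corollary 7

Sokolov et al. (2026) show that the accepted gradients are conditionally i.i.d. They also show that $T$ iterations take time at most
$$2T\min_{S\in[N]}\Big(\sum_{i\le S}\frac1{\tau_i}\Big)^{-1}(B+S).$$
Neither argument depends on the update rule.

**Step 1: Concentration.** Condition on the past, and let $\xi_1,\dots,\xi_B$ be the oracle errors. Jensen's inequality gives $\mathbb E\|\xi_j\|_*^2\le\sigma^2$. By Proposition 3, $\mathbb E\|\sum_j\xi_j\|_*\le\sigma\sqrt{B\Lambda/\theta}$.

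The Doob martingale of $\|\sum_j\xi_j\|_*$ has increments $D_j$ with $|D_j|\le\|\xi_j\|_*+\sigma$. Hence $\mathbb E[\exp(D_j^2/4\sigma^2)\mid\xi_1,\dots,\xi_{j-1}]\le e$. Under this condition, the scalar inequality of Juditsky and Nemirovski (2008) gives
$$\mathbb P\Big(\sum_jD_j>2\lambda\sigma\sqrt B\Big)\le e^{-\lambda^2/3}.$$
Take $\lambda=\sqrt{3\ln(T/\delta)}$ and apply a union bound. With probability at least $1-\delta$, we have $\|g^k-\nabla f(x^k)\|_*\le\theta\sqrt\varepsilon/4$ for all $k<T$.

**Step 2: Descent.** On this event, suppose that $\|\nabla f(x^k)\|_*^2>\varepsilon$. Then $\|g^k\|_*>\frac34\sqrt\varepsilon$, and the error is at most $\theta\|g^k\|_*/3$. Smoothness gives
$$f(x^{k+1})-f(x^k)\le\Big(-\frac{2\theta\gamma}3+\frac{L\gamma^2}2\Big)\|g^k\|_*^2=-\frac{2\theta^2}{9L}\|g^k\|_*^2<-\frac{\theta^2\varepsilon}{8L}.$$
This cannot happen at all $T$ iterations, since the total decrease would exceed $\Delta$.

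Substituting $T$ and $B$ into the time estimate gives the wall-clock bound. Changing one gradient by $h$ changes $g^k$ by $h/B$, which gives the sensitivity bound. $\square$
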